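# Sharp Convergence Criteria for the Extended Newton-type Method for Generalized Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the extended Newton-type method for $0\in f(x)+g(x)+\mathcal F(x)$ in Banach spaces, where $f$ is Fréchet differentiable, $g$ is continuous and $\mathcal F$ has closed graph. Each step may be $\eta>1$ times as long as the shortest Newton step. When the inverse of the linearized mapping is Lipschitz-like on balls of prescribed size, we give a semilocal criterion for the convergence of every generated sequence. Over the class of all Banach spaces, the criterion is best possible for every $\eta>1$ and every concave modulus of continuity of $\nabla f$. At a nonisolated solution, we then show that a strictly weaker, conical form of the Lipschitz-like property gives Q-superlinear convergence when $\nabla f$ is continuous. This property is necessary and sufficient for the method to converge locally at all nearby solutions, for every $C^1$ function having the same value and derivative as $f$ at the given solution.

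**Keywords:** Generalized equations, Extended Newton-type method, Semilocal convergence, Lipschitz-like mappings, Nonisolated solutions

## 1. Introduction

Let $\mathcal X$ and $\mathcal Y$ be real Banach spaces and let $\Omega\subseteq\mathcal X$ be open. Suppose that $f:\Omega\to\mathcal Y$ is Fréchet differentiable, $g:\Omega\to\mathcal Y$ is continuous and $\mathcal F:\mathcal X\rightrightarrows\mathcal Y$ has closed graph. Our problem is to find $x\in\Omega$ with
$$0\in f(x)+g(x)+\mathcal F(x).\tag{1}$$
Write $[x+d,x;g]$ for a first order divided difference of $g$, and put
$$\mathcal N(x):=\{d:\ x+d\in\Omega,\ 0\in f(x)+g(x)+(\nabla f(x)+[x+d,x;g])d+\mathcal F(x+d)\}.$$
Argyros & Hilout (2008) proved that some sequence with steps $d_k\in\mathcal N(x_k)$ converges locally. In order to make every sequence converge, Khaton, Rashid & Hossain (2018) studied the following extended Newton-type (EN-type) method.

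**Algorithm 1 (EN-type method)**

Step 1. Fix $\eta>1$ and $x_0\in\Omega$, and let $k=0$.

Step 2. Terminate if $0\in\mathcal N(x_k)$.

Step 3. Otherwise take any $d_k\in\mathcal N(x_k)$ with $\|d_k\|\le\eta\operatorname{dist}(0,\mathcal N(x_k))$.

Step 4. Let $x_{k+1}=x_k+d_k$, increase $k$ by one and return to Step 2.

The rule in Step 3 goes back to Burke & Ferris (1995). Li & Ng (2007) and Ferreira, Gonçalves & Oliveira (2013) gave majorant criteria for it in convex composite optimization. Rashid, Yu, Li & Wu (2013) applied it to (1) with $g=0$, and Rashid (2022) treated an inexact version.

Khaton et al. (2018) fix $\bar y\in(f+g+\mathcal F)(\bar x)$ and assume that the inverse of the linearization at $\bar x$ is Lipschitz-like with constant $M$. They also require $g$ to be linear and $\operatorname{dist}(\bar y,(f+g+\mathcal F)(x))$ to tend to $0$ as $x\to\bar x$. Their Theorem 3.1 needs $(6\eta+1)M\varepsilon<1$, where $\varepsilon$ bounds $\|\nabla f(x)-\nabla f(\bar x)\|$. The hypotheses of their Theorem 3.2 force $M^2L\|\bar y\|<1/(2(\eta+4)^2)$, where $L$ is a Lipschitz constant of $\nabla f$. Neither theorem specifies the radius of the ball of starting points.

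Under metric regularity, Adly, Ngai & Nguyen (2016) and Cibulka, Dontchev, Preininger, Roubal & Veliov (2018) obtained Kantorovich-type theorems which provide one convergent Newton sequence. Ferreira & Silva (2017) treated strong regularity. Ferreira (2015) allowed perturbed starting points for cone inclusions. Roubal (2026) analyzed a different, semismooth\* method in finite dimensions.

The local theory rests on three kinds of hypotheses:

- Dontchev (1996) assumes the Lipschitz-like property.
- Bonnans (1994) assumes semistability, which isolates the solution, together with a solvability condition called hemistability.
- Fischer (2002) assumes an error bound, together with steps of length at most proportional to the distance to the solution set.

Our first purpose is to find the exact form of the semilocal theorems of Khaton et al. Theorem 3.1 contains both of them and drops the two additional requirements. Provided the hypotheses hold on balls of the size given there, $(2\eta+1)M\varepsilon<1$ suffices in the linear case. In the Lipschitz case, every sequence starting within distance $\rho<1/(ML)$ of $\bar x$ converges if
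$$1+2M^2L\|\bar y\|\le(1+2\theta_\eta)(1-ML\rho)^2,\qquad \theta_\eta:=\frac{4}{\eta\big(\eta+4+\sqrt{\eta^2+8\eta}\big)}.\tag{2}$$
The majorization technique behind this is classical. What is new is that the result is exact. By Theorem 3.2, for every concave modulus of continuity of $\nabla f$, failure of the criterion permits an unbounded sequence for a problem with $\mathcal X=\mathbb R^2$ and $\mathcal Y=\ell_\infty$.

Our second purpose is to go beyond the Lipschitz-like property when $\bar x$ is a solution and $\nabla f$ is continuous. Theorem 3.3 needs the property only in a thin cone $\|y\|\le c\|x-\bar x\|$, together with hemistability if $\bar x$ is semistable. For Algorithm 1 it covers the hypotheses of both Dontchev and Bonnans, and it applies to problems which meet none of the three hypotheses above. Theorem 3.4 is a converse. If the method converges locally at all solutions near $\bar x$, for all $C^1$ functions sharing the value and derivative of $f$ at $\bar x$, then the conical property holds. No rate is assumed in this converse.

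The conical property is a uniform, primal version of the directional metric regularity of Gfrerer (2013). The idea of testing a property against $C^1$ perturbations which vanish to first order is due to Gfrerer (2011), who used it for metric subregularity; see also Dontchev, Gfrerer, Kruger & Outrata (2020). Dontchev & Rockafellar (2010) and Aragón Artacho, Dontchev, Gaydu, Geoffroy & Veliov (2011) have converse theorems of another kind, which start from Lipschitzian dependence of Newton sequences on parameters.

Section 2 contains definitions and two known tools. The convergence theorems and their converses are proved in Section 3, and Section 4 summarizes them.

## 2. Preliminaries

The closed ball with center $x$ and radius $r$ is denoted by $\mathbb B(x,r)$, and $\operatorname{dist}(x,\emptyset)=\infty$. Put $\mathcal H:=g+\mathcal F$ on $\Omega$ and $\mathcal H:=\emptyset$ elsewhere. The graph of $\mathcal H$ is closed in $\Omega\times\mathcal Y$. Define
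$$\ell_x(z):=f(x)+\nabla f(x)(z-x),\qquad \mathcal G_x:=\ell_x+\mathcal H .$$
Since $[x+d,x;g]d=g(x+d)-g(x)$, we have $d\in\mathcal N(x)$ exactly when $0\in\mathcal G_x(x+d)$. We then call $x+d$ a *Newton point* of $x$. Consecutive iterates satisfy
$$w_{k+1}:=f(x_{k+1})-\ell_{x_k}(x_{k+1})\in(f+\mathcal H)(x_{k+1}).\tag{3}$$

If $0\notin\mathcal N(x_k)$, then $\operatorname{dist}(0,\mathcal N(x_k))>0$ by closedness. As $\eta>1$, Step 3 can therefore be performed unless $\mathcal N(x_k)=\emptyset$, in which case the method *breaks down*. A terminating sequence ends at a solution, and we continue it as a constant sequence.

**Definition 2.1.** *Let $\Gamma:\mathcal X\rightrightarrows\mathcal Y$, $\bar y\in\Gamma(\bar x)$ and $M>0$. Consider the implication*
$$y\in\Gamma(x)\ \Longrightarrow\ \operatorname{dist}(x,\Gamma^{-1}(y'))\le M\|y-y'\|.\tag{4}$$

(a) *(Aubin, 1984) $\Gamma^{-1}$ is Lipschitz-like on $\mathbb B(\bar y,r_{\bar y})$ relative to $\mathbb B(\bar x,r_{\bar x})$ with constant $M$ if (4) holds for $x\in\mathbb B(\bar x,r_{\bar x})$ and $y,y'\in\mathbb B(\bar y,r_{\bar y})$. It is pseudo-Lipschitz around $(\bar y,\bar x)$ if this is so for some positive $M,r_{\bar x},r_{\bar y}$.*

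(b) *For $\bar y=0$, $\Gamma^{-1}$ is conically Lipschitz-like at $(0,\bar x)$ if there are $M,c,r>0$ such that (4) holds whenever*
$$0<\|x-\bar x\|\le r\quad\text{and}\quad\|y\|,\|y'\|\le c\|x-\bar x\|.$$

The first two notions below are adapted from Bonnans (1994).

**Definition 2.2.** *Let $\bar x$ be a solution of (1).*

(a) *$\bar x$ is semistable if there is $\kappa>0$ with $\|x-\bar x\|\le\kappa\|y\|$ for all $x$ near $\bar x$ and all $y\in\mathcal G_{\bar x}(x)$.*

(b) *$\bar x$ is hemistable if $\operatorname{dist}(0,\mathcal N(x))\to0$ as $x\to\bar x$.*

(c) *The method is locally convergent at $\bar x$ if for every $\alpha>0$ there is $\delta>0$ with the following property. From $x_0\in\mathbb B(\bar x,\delta)$ the method never breaks down, and every generated sequence stays in $\mathbb B(\bar x,\alpha)$ and converges to a solution.*

**Remark 2.1.** Local convergence implies hemistability. A nonisolated solution is not semistable, because every solution $x$ satisfies $\ell_{\bar x}(x)-f(x)\in\mathcal G_{\bar x}(x)$, and this vector is $o(\|x-\bar x\|)$. The mapping $\mathcal G_{\bar x}^{-1}$ is conically Lipschitz-like if it is pseudo-Lipschitz around $(0,\bar x)$. The same is true if $\bar x$ is semistable, since the requirement is then void for $c<1/\kappa$.

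The next lemma is a form of the fixed point theorem of Dontchev & Hager (1994).

**Lemma 2.1.** *Let $\Gamma$ have closed graph in $\Omega\times\mathcal Y$, let $v\in\Gamma(u)$ and $\mathbb B(u,\tau)\subseteq\Omega$. Let $J:\mathcal X\to\mathcal Y$ be Lipschitz with constant $\kappa<1/M$, and let $V\subseteq\mathcal Y$ contain $v$ and $J(\mathbb B(u,\tau))$. Suppose that (4) holds for $x\in\mathbb B(u,\tau)$ and $y,y'\in V$. Put*
$$\sigma:=\frac{M\|J(u)-v\|}{1-M\kappa}.$$
*If $\sigma<\tau$ or $\sigma=0$, then $\operatorname{dist}(u,\{z:J(z)\in\Gamma(z)\})\le\sigma$.*

*Proof.* The case $\sigma=0$ is trivial. Otherwise take $M'>M$ with $M'\kappa<1$ and $\sigma':=M'\|J(u)-v\|/(1-M'\kappa)<\tau$. Starting from $z_0=u$, (4) yields successively points $z_{j+1}\in\Gamma^{-1}(J(z_j))$ with
$$\|z_{j+1}-z_j\|\le M'(M'\kappa)^j\|J(u)-v\|.$$
They remain in $\mathbb B(u,\sigma')$ and converge to a point $z$ with $J(z)\in\Gamma(z)$. Let $M'\downarrow M$. □

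**Lemma 2.2.** *Let $K\subseteq\mathcal X\times[0,\delta]$ be closed, $(z_0,t_0)\in K$ and $\varepsilon>0$. There is $(u,\alpha)\in K$ such that $\alpha\ge t_0+\varepsilon\|u-z_0\|$ and $t\le\alpha+\varepsilon\|z-u\|$ for all $(z,t)\in K$.*

This is the variational principle of Ekeland (1974), applied to the lower semicontinuous function $z\mapsto-\sup\{t:(z,t)\in K\}$.

## 3. Convergence Analysis of the EN-type Method

### 3.1 Linear and Quadratic Convergence

Fix $\bar x\in\Omega$, $\bar y\in(f+\mathcal H)(\bar x)$ and a bounded linear operator $A:\mathcal X\to\mathcal Y$. Put
$$\mathcal G(z):=f(\bar x)+A(z-\bar x)+\mathcal H(z).$$
The choice $A=\nabla f(\bar x)$ gives $\mathcal G=\mathcal G_{\bar x}$. In this subsection we make the following assumption.

**(A)** $\mathcal G^{-1}$ is Lipschitz-like on $\mathbb B(\bar y,r_{\bar y})$ relative to $\mathbb B(\bar x,r_{\bar x})\subseteq\Omega$ with constant $M$. Moreover, there are nondecreasing $\omega_0,\omega:[0,\infty)\to[0,\infty)$ such that, on $\mathbb B(\bar x,r_{\bar x})$,
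$$\|\nabla f(x)-A\|\le\omega_0(\|x-\bar x\|),\qquad\|\nabla f(x)-\nabla f(x')\|\le\omega(\|x-x'\|).$$

Let $b:=\|\bar y\|$, $\rho\ge0$ and $W(s):=\int_0^s\omega$. Define $t_0:=\rho$, $t_{k+1}:=t_k+s_k$ and
$$s_0:=\eta\Big(\rho+\frac{M(b+W(\rho))}{1-M\omega_0(\rho)}\Big),\qquad s_k:=\frac{\eta MW(s_{k-1})}{1-M\omega_0(t_k)}\quad(k\ge1).\tag{5}$$
We call (5) *admissible* if $M\omega_0(t_k)<1$ for all $k$ and $t^*:=\lim t_k<\infty$.

**Theorem 3.1.** *Assume (A). Suppose that (5) is admissible and that*
$$t^*\le r_{\bar x},\qquad b+t^*\omega_0(t^*)\le r_{\bar y}.\tag{6}$$
*Then the method never breaks down from $x_0\in\mathbb B(\bar x,\rho)$. Every generated sequence stays in $\mathbb B(\bar x,t^*)$ and converges to a solution $x^*$ of (1), with $\|x_k-x^*\|\le t^*-t_k$.*

*If also $M\omega_0(t^*)<1$, the convergence is Q-superlinear when $\nabla f$ is continuous on $\mathbb B(\bar x,r_{\bar x})$, and Q-quadratic when $\nabla f$ is Lipschitz there.*

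*Proof.* Put $J_x(z):=f(\bar x)+A(z-\bar x)-\ell_x(z)$. The Newton points of $x$ are the points $z$ with $J_x(z)\in\mathcal G(z)$. The mean value inequality gives
$$\|f(z)-\ell_x(z)\|\le W(\|z-x\|)\qquad(x,z\in\mathbb B(\bar x,r_{\bar x})).$$
If $\|x-\bar x\|\le t_k$, then $J_x$ has Lipschitz constant $\omega_0(t_k)$ and $\|J_x(x)\|\le t_k\omega_0(t_k)$. By (6), for such $x$,
$$\mathbb B(x,s_k)\subseteq\mathbb B(\bar x,r_{\bar x}),\qquad J_x(\mathbb B(x,s_k))\subseteq V:=\mathbb B(\bar y,r_{\bar y}).\tag{7}$$

We prove by induction that $\|x_k-\bar x\|\le t_k$ and $\eta\operatorname{dist}(0,\mathcal N(x_k))\le s_k$.

For $k=0$, apply Lemma 2.1 to $\mathcal G$ and $J_{x_0}$ with $(u,v)=(\bar x,\bar y)$ and $\tau=s_0-\rho$. Here $\mathbb B(\bar x,\tau)\subseteq\mathbb B(x_0,s_0)$ and $\|J_{x_0}(\bar x)-\bar y\|\le W(\rho)+b$, so that $\eta\sigma\le\tau$. Hence $\operatorname{dist}(0,\mathcal N(x_0))\le\rho+\sigma\le s_0/\eta$.

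Suppose that the assertion holds for $k-1$. Then $x_k$ exists, $\|d_{k-1}\|\le s_{k-1}$ and $\|x_k-\bar x\|\le t_k$. By (7), $v:=J_{x_{k-1}}(x_k)$ belongs to $\mathcal G(x_k)\cap V$, and by (3), $J_{x_k}(x_k)-v=-w_k$. Lemma 2.1 with $u=x_k$ and $\tau=s_k$ gives
$$\eta\operatorname{dist}(0,\mathcal N(x_k))\le\frac{\eta M\|w_k\|}{1-M\omega_0(t_k)}\le\frac{\eta MW(s_{k-1})}{1-M\omega_0(t_k)}=s_k.\tag{8}$$
This completes the induction.

Thus $\|d_k\|\le s_k$, and $x_k$ converges to some $x^*$ with the stated error bound. Since $w_k\to0$, (3) and closedness show that $x^*$ solves (1).

Now let $M\omega_0(t^*)<1$. By (8), $\|d_{k+1}\|=O(\|w_{k+1}\|)$. Hence $\|d_{k+1}\|\le\varepsilon_k\|d_k\|$, where $\varepsilon_k\to0$ in the continuous case and $\varepsilon_k=O(\|d_k\|)$ in the Lipschitz case. For large $k$,
$$\|x_{k+1}-x^*\|\le\tfrac43\varepsilon_k\|d_k\|\le\tfrac13\|d_k\|,$$
and so $\|d_k\|\le\frac32\|x_k-x^*\|$. Both rates follow. □

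**Corollary 3.1.** *Let (A) hold with $\omega_0\equiv\varepsilon$ and $\omega\equiv2\varepsilon$, and suppose that $(2\eta+1)M\varepsilon<1$. Then (5) is admissible, with*
$$t^*=\rho+\eta\,\frac{(1+M\varepsilon)\rho+Mb}{1-(2\eta+1)M\varepsilon}.$$
*Under (6), all conclusions of Theorem 3.1 hold, and $\|x_k-x^*\|\le q^k(t^*-\rho)$ with $q:=2\eta M\varepsilon/(1-M\varepsilon)$.*

*Proof.* Here $s_k=q^ks_0$ and $q<1$. □

**Corollary 3.2.** *Let (A) hold with $\omega_0(t)=\omega(t)=Lt$, where $L>0$. Then (5) is admissible if and only if $ML\rho<1$ and (2) holds. In that case $t^*\le1/(ML)$. Under (6), every sequence starting in $\mathbb B(\bar x,\rho)$ then converges to a solution, and it does so Q-quadratically if (2) is strict.*

*Proof.* Let $ML\rho<1$ and put $h_k:=MLs_k/(1-MLt_k)$. As long as $h_k<1$, (5) gives
$$h_0=\frac\eta2\Big(\frac{1+2M^2Lb}{(1-ML\rho)^2}-1\Big),\qquad h_{k+1}=\frac{\eta h_k^2}{2(1-h_k)^2}.$$
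Moreover, $1-MLt_{k+1}=(1-h_k)(1-MLt_k)$.

The function $\mu(h):=\eta h/(2(1-h)^2)$ increases on $[0,1)$ and equals $1$ at $h=\eta\theta_\eta$. Condition (2) says that $h_0\le\eta\theta_\eta$. If it holds, the $h_k$ do not increase, so $MLt_k<1$ for all $k$. If it holds strictly, then $h_k\le\mu(h_0)^kh_0$ is summable, so $MLt^*<1$. If it fails, the $h_k$ grow at least geometrically until some $h_k\ge1$, and then $MLt_{k+1}\ge1$. □

**Remark 3.1.** These corollaries, applied on $\mathbb B(\bar x,r_{\bar x}/2)$ with $A=\nabla f(\bar x)$, contain the two theorems of Khaton et al. (2018). Let $\delta\le r_{\bar x}/4$ and $\nu$ be their constants, and take $\rho>0$ small.

The hypotheses of their Theorem 3.1 give $q\le1/3$ and $s_0<\delta/6$. Hence $t^*<\delta$ and $b+\varepsilon t^*<2(\varepsilon+3\nu)\delta\le r_{\bar y}$.

The hypotheses of their Theorem 3.2 give $(M+1)(L+4\nu)\delta\le1/(\eta+4)$ and $b<(L+4\nu)\delta^2/2$. Hence $h_0<\eta/(2(\eta+4)^2)$, so (2) is strict, $s_0<\delta/2$ and $s_{k+1}\le s_k/2$. It follows that $t^*<\delta$ and $b+L(t^*)^2<3\delta/10$, which is at most their radius $r^*$.

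**Remark 3.2.** For $\rho=0$, condition (2) reads $M^2Lb\le\theta_\eta$. For convex inclusions, the criterion of Li & Ng (2007) with the bound function $M/(1-MLt)$ reads $M^2Lb\le1/(\eta(\eta+1))$; see Theorem 12 of Ferreira et al. (2013). This bound is smaller than $\theta_\eta$ for every $\eta>1$.

For $\eta=2$, the bounds of Khaton et al., of Li & Ng and of (2) are about $0.014$, $0.167$ and $0.191$. The number $\eta\theta_\eta$ also occurs in the center-Lipschitz theory of Newton's method (see Argyros & Hilout, 2012), where a ratio of two Lipschitz constants takes the place of $\eta$.

### 3.2 Sharpness of the Criterion

**Theorem 3.2.** *Let $\omega_0=\omega$ be continuous, concave, nondecreasing and not identically zero, with $\omega(0)=0$. Let $\eta>1$, $M>0$ and $b,\rho\ge0$ with $b+\rho>0$. Take $\mathcal X=\Omega=\mathbb R^2$ with the sum norm, $\mathcal Y=\ell_\infty$ and $g=0$.*

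*There is a problem (1) satisfying (A) for all radii, with $A=\nabla f(\bar x)$ and $\|\bar y\|=b$, and a generated sequence with $\|x_0-\bar x\|=\rho$, such that:*

(a) *if (5) is admissible, then $\|x_k-x^*\|=t^*-t_k$ for all $k$;*

(b) *otherwise, $\|x_k\|\to\infty$.*

*Proof.* By rescaling $\mathcal Y$ we may take $M=1$.

*The step lengths.* Put $\tau_0:=\rho$ and $\tau_{k+1}:=\tau_k+\sigma_k$. Let $\sigma_0:=s_0$ if $\omega(\rho)<1$, and $\sigma_0:=1$ otherwise. For $k\ge1$ let
$$\sigma_k:=\min\Big\{\sigma_{k-1},\frac{\eta W(\sigma_{k-1})}{1-\omega(\tau_k)}\Big\},$$
where the fraction is read as $\infty$ if $\omega(\tau_k)\ge1$. The $\sigma_k$ are positive and nonincreasing.

If $\sigma_k=\sigma_{k-1}$ once, monotonicity of $\omega$ makes all later terms equal, so $\tau_k\to\infty$. If this never happens, then $\omega(\tau_k)<1$ and $\tau_k=t_k$ for all $k$. Hence $\tau_k\to\infty$ whenever (5) is not admissible. If (5) is admissible, then $s_k<s_{k-1}$ for all $k\ge1$, because the opposite inequality would propagate and contradict $t^*<\infty$. In that case $\tau_k=t_k$.

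*The function.* Define $q_k:\mathbb R\to\mathbb R$ by
$$q_k(u):=\begin{cases}\min\{|u|/\tau_k,1\},&\omega(\tau_k)\ge1,\\ \omega(\rho)-\omega(|u-\rho|),&\omega(\tau_k)<1,\ k=0,\\ \min\{\omega(|u|),\ \omega(\tau_k)-\omega(\sigma_{k-1})+\omega(|u-\tau_{k-1}|)\},&\omega(\tau_k)<1,\ k\ge1.\end{cases}$$
We have $q_k(0)=0$, and concavity of $\omega$ gives $|q_k(u)-q_k(u')|\le\omega(|u-u'|)$. In the third case, concavity also shows that the second entry of the minimum is the smaller one on $[\tau_{k-1},\tau_k]$. In all cases $q_k(\tau_k)=\min\{\omega(\tau_k),1\}$. Put
$$P_k(u):=\int_0^uq_k,\qquad f(\xi,\zeta):=-\big(P_k(\xi+\zeta)\big)_{k\ge0}.$$
Then $f:\mathbb R^2\to\ell_\infty$ is $C^1$, its derivative has modulus $\omega$, and $f(0)=0$, $\nabla f(0)=0$.

*The set-valued mapping.* Let $\xi_0:=0$ and $\beta_0:=b$. For $k\ge1$ let $\xi_k:=\tau_k$ and $\beta_k:=P_k(\tau_{k-1})+q_k(\tau_{k-1})\sigma_{k-1}$. For $y=(y_k)\in\ell_\infty$ put
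$$\mathcal F^{-1}(y):=\{(\xi_k,\,y_k-\beta_k):k\ge0\}\cup\Lambda.$$
Here $\Lambda:=\{\lim\tau_k\}\times\mathbb R$ if the limit is finite, and $\Lambda:=\emptyset$ otherwise. The graph of $\mathcal F$ is closed, and (4) holds for $\mathcal F$ everywhere with $M=1$. With $\bar x=0$ and $\bar y=(b,0,0,\dots)$ we have $\mathcal G=\mathcal F$ and $\bar y\in\mathcal G(\bar x)$, so (A) holds.

*The sequence.* Let $x_k:=(\tau_k,0)$. The point $(\xi_j,\zeta)$ is a Newton point of $x_k$ exactly when
$$\zeta=P_j(\tau_k)+q_j(\tau_k)(\xi_j+\zeta-\tau_k)-\beta_j.\tag{9}$$
Taking $j=k+1$ and $\zeta=0$ shows that $x_{k+1}$ is a Newton point of $x_k$. The lines $\xi=\xi_j$ with $j\ne k$, and the set $\Lambda$, have distance at least $\sigma_k$ from $x_k$.

For $j=k$, equation (9) becomes
$$(1-q_k(\tau_k))\zeta=\begin{cases}-b-\int_0^\rho(q_0(\rho)-q_0(u))\,du,&k=0,\\[2pt] \int_{\tau_{k-1}}^{\tau_k}(q_k(u)-q_k(\tau_{k-1}))\,du,&k\ge1.\end{cases}$$
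If $\omega(\tau_k)\ge1$, the left side vanishes and the right side does not, so there is no solution. Otherwise the right side is $-b-W(\rho)$ for $k=0$ and $W(\sigma_{k-1})$ for $k\ge1$. The distance of this Newton point from $x_k$ is then, respectively,
$$\rho+\frac{b+W(\rho)}{1-\omega(\rho)}=\frac{\sigma_0}\eta\qquad\text{and}\qquad\frac{W(\sigma_{k-1})}{1-\omega(\tau_k)}\ge\frac{\sigma_k}\eta.$$
Thus $\|x_{k+1}-x_k\|=\sigma_k\le\eta\operatorname{dist}(0,\mathcal N(x_k))$ for all $k$. So the method generates $\{x_k\}$, and (a) and (b) follow. □

In particular, (2) cannot be weakened for any $\eta>1$.

**Remark 3.3.** The factor $2\eta+1$ in Corollary 3.1 is also optimal. Let $M=1$, $1/(2\eta+1)<\varepsilon<1$, $b=0$ and $\rho>0$. Choose a Lipschitz function $\psi:\mathbb R\to[-1,1]$ which vanishes on $(-\infty,-1]$ and satisfies $\psi(0)=-1$, $\psi(1)=1$ and
$$\eta\varepsilon\Big(1+\int_0^1\psi\Big)\ge1-\varepsilon.$$
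Use the construction above with $\sigma_k=\rho$, $q_0=0$ and $q_k(u)=\varepsilon\psi(u/\rho-k)$ for $k\ge1$. Then $\|\nabla f\|\le\varepsilon$, and by (9) every Newton point of $x_k$ has distance at least $\rho/\eta$ from $x_k$. The method therefore generates the unbounded sequence $((k+1)\rho,0)$.

### 3.3 Superlinear Convergence without the Lipschitz-like Property

From now on $\bar x$ is a solution of (1), unless stated otherwise.

**Theorem 3.3.** *Suppose that $\nabla f$ is continuous near $\bar x$ and that $\mathcal G_{\bar x}^{-1}$ is conically Lipschitz-like at $(0,\bar x)$. If $\bar x$ is semistable, assume in addition that it is hemistable. (No additional assumption is thus made at a nonisolated solution.)*

*Then, for each $\eta>1$, the method is locally convergent at every solution in some neighborhood of $\bar x$. The convergence is Q-superlinear, and it is Q-quadratic if $\nabla f$ is Lipschitz near $\bar x$.*

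*Proof.* Translate so that $\bar x=0$, and let $M,c,r$ be as in Definition 2.1(b). Put
$$C:=1+4\eta+2\eta M,\qquad\gamma:=\min\{c/8,\,1/(2C)\}.$$
Choose $\varepsilon>0$ with $\varepsilon\le\gamma/8$ and $(2\eta+1)M\varepsilon\le1/2$. Decrease $r$ so that $\mathbb B(0,r)\subseteq\Omega$ and so that, on this ball, $\nabla f$ has the assumed continuity and $\|\nabla f(x)-\nabla f(0)\|\le\varepsilon$.

*Step 1: sequences which enter the cone.* Suppose that
$$0<\|u\|\le r/2,\qquad w\in(f+\mathcal H)(u),\qquad\|x_0-u\|+\|w\|\le\gamma\|u\|.\tag{10}$$
We apply Corollary 3.1 with $(u,w)$ in place of $(\bar x,\bar y)$, with $A=\nabla f(0)$ and with $\rho=\|x_0-u\|$. The corresponding mapping is $\mathcal G=\mathcal G_0+a$, where $a:=f(u)-\ell_0(u)$ satisfies $\|a\|\le\varepsilon\|u\|$.

For $x\in\mathbb B(u,\|u\|/2)$ and $y\in\mathbb B(w,c\|u\|/4)$, we have $0<\|x\|\le r$ and
$$\|y-a\|\le(c/4+\gamma+\varepsilon)\|u\|\le c\|u\|/2\le c\|x\|.$$
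Hence $\mathcal G^{-1}$ is Lipschitz-like on these balls with constant $M$. Moreover,
$$t^*\le C(\rho+\|w\|)\le\|u\|/2,\qquad\|w\|+\varepsilon t^*\le c\|u\|/4,$$
so (6) holds. Consequently the method does not break down from $x_0$. All its sequences stay within $C(\rho+\|w\|)$ of $u$ and converge to solutions at the asserted rate. Taking $w=0$ proves local convergence at every solution $u$ with $0<\|u\|\le r/2$.

*Step 2: $0$ is hemistable.* We need only consider the case where $0$ is not semistable. There are then points $u_n\to0$, $u_n\ne0$, and $v_n\in\mathcal G_0(u_n)$ with $\|v_n\|=o(\|u_n\|)$. Fix $n$ so large that
$$\|u_n\|\le r/2,\qquad\|v_n\|\le c\|u_n\|/2,\qquad M\|v_n\|<\|u_n\|/2.$$
As $x\to0$, the map $J_x=\ell_0-\ell_x$ tends to zero uniformly on bounded sets, and so does its Lipschitz constant. For $x$ near $0$, Lemma 2.1 therefore applies to $\mathcal G_0$ and $J_x$ at $(u_n,v_n)$, with $\tau=\|u_n\|/2$ and $V=\mathbb B(0,c\|u_n\|/2)$. It gives a Newton point of $x$ in $\mathbb B(u_n,\tau)$. Thus
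$$\limsup_{x\to0}\operatorname{dist}(0,\mathcal N(x))\le\tfrac32\|u_n\|,$$
and we let $n\to\infty$.

*Step 3: local convergence at $0$.* Let $0<\alpha\le r/2$. By hemistability there is $\delta\in(0,\alpha/2]$ with $\eta\operatorname{dist}(0,\mathcal N(x))\le\alpha/2$ on $\mathbb B(0,\delta)$. If $\|x_k\|\le\delta$, then $x_{k+1}$ exists and $\|x_{k+1}\|\le\alpha$. By (3),
$$\|w_{k+1}\|\le2\varepsilon\|d_k\|\le\tfrac\gamma4(\|x_k\|+\|x_{k+1}\|).$$
There are three possibilities.

- If $x_{k+1}=0$, the method terminates at a solution.
- If $x_{k+1}\ne0$ and $\|w_{k+1}\|\le\gamma\|x_{k+1}\|$, then (10) holds with $x_{k+1}$ as both $u$ and the starting point. By Step 1, the rest of the sequence stays in $\mathbb B(0,3\alpha/2)$ and converges as asserted.
- Otherwise $\gamma\|x_{k+1}\|<\|w_{k+1}\|$. The last display then gives $\|x_{k+1}\|\le\|x_k\|/3\le\delta$, and the argument can be repeated.

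If the third possibility occurs for all $k$, then $x_k\to0$, $\|d_k\|\le\frac43\|x_k\|$ and $\|x_{k+1}\|\le\|w_{k+1}\|/\gamma$. The last quantity is $o(\|x_k\|)$, and it is $O(\|x_k\|^2)$ when $\nabla f$ is Lipschitz. □

If $\mathcal G_{\bar x}^{-1}$ is pseudo-Lipschitz around $(0,\bar x)$, then Lemma 2.1 with $(u,v)=(\bar x,0)$ shows that $\bar x$ is hemistable. So Theorem 3.3 contains Corollaries 3.1 and 3.2 of Khaton et al. (2018). By Remark 2.1 it also covers semistable and hemistable solutions. The following examples lie outside both classes.

**Example 3.1.** Give $\mathbb R^3$ and $\mathbb R^2$ the maximum norms, and let $\mathcal F=\{0\}$ and $\bar x=0$. For $x=(\xi_1,\xi_2,\xi_3)$ put
$$g(x):=\big(0,\ \min\{\xi_2,\ \xi_1+|\xi_2|+|\xi_3|\}\big).$$
Let $f$ be any $C^1$ function with $f(0)=0$ and $\nabla f(0)x=(\xi_1,0)$. Then $\mathcal G_0$ vanishes on the $\xi_3$-axis, so $0$ is not semistable.

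The second component of $\mathcal G_0(x)$ lies between $\xi_2-|\xi_1|$ and $\xi_2$. Hence $\|\mathcal G_0(x)\|\le\|x\|/4$ implies $|\xi_3|=\|x\|$ and $\mathcal G_0(x)=(\xi_1,\xi_2)$. For $\|y'\|\le\|x\|/4$ we then have $\mathcal G_0(y_1',y_2',\xi_3)=y'$. So Theorem 3.3 applies with $M=1$ and $c=1/4$.

However, for $t,\tau>0$ we have $\mathcal G_0(-t,0,0)=(-t,-t)$, while every preimage of $(-t,-t-\tau)$ has $\xi_2=-t-\tau$. Letting $\tau\downarrow0$ shows that $\mathcal G_0^{-1}$ is not pseudo-Lipschitz around $(0,0)$.

**Example 3.2.** On $\mathbb R$ let $f(x)=x^2$, $g=0$ and $a_n=2^{-3^n}$ for $n\ge1$. Put $\mathcal F(x)=\{x-a_n\}$ for $|x-a_n|\le a_n/2$, $\mathcal F(0)=\{0\}$, and $\mathcal F(x)=\emptyset$ elsewhere. The solution $0$ is not semistable, and Theorem 3.3 applies with $M=1$ and $c=1/3$.

A Newton point $z$ of $x=a_n^{5/4}$ satisfies $a_n^{5/2}\in2xz+\mathcal F(z)$. For $z\le3a_{n+1}/2$ the right side is $O(a_n^3)$, so $z\ge a_n/2$ when $n$ is large. Thus $\operatorname{dist}(0,\mathcal N(x))/|x|$ is unbounded near $0$. Hence the pseudo-Lipschitz property fails, and so does the step-length assumption of Fischer (2002).

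### 3.4 Necessity of the Conical Property

Write $\mathcal G=\mathcal G_{\bar x}$. For a $C^1$ map $p:\mathcal X\to\mathcal Y$, let $(1_p)$ denote problem (1) with $f$ replaced by $\ell_{\bar x}-p$. Its solutions are the points $x$ with $p(x)\in\mathcal G(x)$. The Newton points of $x$ are the points $z$ with
$$p(x)+\nabla p(x)(z-x)\in\mathcal G(z).$$

The following lemma turns one violation of (4) into a failure of the method. It does not require $\bar x$ to be a solution.

**Lemma 3.1.** *Let $\eta>1$, $0<\varepsilon<1$, $y\in\mathcal G(x)$ and $\delta:=\|y'-y\|>0$. Put $R:=2\delta/\varepsilon$, and suppose that $\mathbb B(x,R)$ lies in $\Omega$ and does not meet $\mathcal G^{-1}(y')$. Then there is a $C^1$ map $p$ with*
$$\|p(z)-y\|\le2\delta,\qquad\|\nabla p(z)\|\le\frac{21\,\varepsilon\eta}{\eta-1}\qquad(z\in\mathcal X),$$
*such that the interior of $\mathbb B(x,R)$ contains one of the following:*

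(a) *a solution of $(1_p)$ which is not hemistable;*

(b) *two distinct points $u,v$ such that the method for $(1_p)$ generates $u,v,u,v,\dots$.*

*Proof.* Put $\hat y:=(y'-y)/\delta$ and
$$K:=\{(z,t)\in\mathbb B(x,R)\times[0,\delta]:\ y+t\hat y\in\mathcal G(z)\}.$$
This set is closed, contains $(x,0)$ and has no point with $t=\delta$. Lemma 2.2 gives $(u,\alpha)\in K$ with $\varepsilon\|u-x\|\le\alpha<\delta$ and
$$t\le\alpha+\varepsilon\|z-u\|\qquad((z,t)\in K).\tag{11}$$
In particular $\|u-x\|<R/2$.

Fix a $C^1$ function $\phi:\mathbb R\to[0,1]$ which equals $1$ near $0$, has support in $(-\frac12,\frac12)$ and satisfies $|\phi'|\le3$. We shall take
$$p(z):=y+\big(\alpha+\pi(u^*(z-u))\big)\hat y,$$
where $u^*\in\mathcal X^*$ has norm one and $\pi:\mathbb R\to[0,\delta]$ is $C^1$. The bound on $p-y$ then holds automatically.

*Case 1: $\operatorname{dist}(u,\mathcal G^{-1}(y+(\alpha+\tau)\hat y))$ does not tend to $0$ as $\tau\downarrow0$.* Choose $0<\tau_j\le\min\{\delta,\varepsilon8^{-j}\}$, $j\ge1$, along which this distance is bounded away from zero. Choose a unit vector $a$ and a functional $u^*$ with $u^*(a)=1$, and put
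$$\pi(t):=\sum_{j\ge1}\tau_j\,\phi(4^jt-1).$$
The terms have disjoint supports, and the $j$th term has derivative at most $3\varepsilon2^{-j}$ in absolute value. So $\pi$ is $C^1$, $0\le\pi\le\delta$ and $|\pi'|\le3\varepsilon$.

Since $\pi(0)=0$, the point $u$ solves $(1_p)$. Near $u+4^{-j}a$ the map $p$ is constant, so the Newton points of $u+4^{-j}a$ form the set $\mathcal G^{-1}(y+(\alpha+\tau_j)\hat y)$. These sets stay away from $u$, and (a) holds.

*Case 2: that distance tends to $0$.* There are then points $(z_0,t_0)\in K$ with $t_0>\alpha$ and $z_0$ arbitrarily close to $u$. Lemma 2.2, with $2\varepsilon$ in place of $\varepsilon$, gives $(v,\beta)\in K$ with $\beta>\alpha+2\varepsilon\|v-z_0\|$ and
$$t\le\beta+2\varepsilon\|z-v\|\qquad((z,t)\in K).\tag{12}$$
Put $s:=\|v-u\|$. By (11),
$$2\varepsilon\|v-z_0\|<\beta-\alpha\le\varepsilon s.$$
It follows that $0<s\le2\|z_0-u\|$.

Let $\lambda:=3\varepsilon\eta/(\eta-1)$, and take $z_0$ so close to $u$ that $4s<R$ and $\alpha+3\lambda s\le\delta$. Choose $u^*$ with $u^*(v-u)=s$, and put
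$$\pi(t):=\phi(t/s)\big(\beta-\alpha+\lambda(s-t)\big)+\phi(t/s-1)\,\lambda t.$$
The two terms have disjoint supports, on which the affine factors lie in $[0,2\lambda s]$. Hence $0\le\pi\le2\lambda s\le\delta$ and $|\pi'|\le7\lambda$, as required.

The linearizations of $p$ at $u$ and at $v$ are $y+m_u(\cdot)\hat y$ and $y+m_v(\cdot)\hat y$, where
$$m_u(z):=\beta+\lambda u^*(v-z),\qquad m_v(z):=\alpha+\lambda u^*(z-u).$$
Since $m_u(v)=\beta$ and $m_v(u)=\alpha$, each of $u,v$ is a Newton point of the other.

If $\|z-u\|<s/\eta$, then $z\in\mathbb B(x,R)$ and $(1-1/\eta)s<u^*(v-z)<2s$. Therefore
$$\alpha+\varepsilon\|z-u\|<\beta+3\varepsilon s<m_u(z)<\beta+2\lambda s\le\delta.$$
By (11), $z$ is not a Newton point of $u$. Similarly, if $\|z-v\|<s/\eta$, then $z\in\mathbb B(x,R)$ and
$$\beta+2\varepsilon\|z-v\|\le\alpha+3\varepsilon s<m_v(z)<\alpha+2\lambda s\le\delta.$$
By (12), $z$ is not a Newton point of $v$. Thus both steps between $u$ and $v$ are allowed by Step 3 of the algorithm, and (b) holds. □

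Let $\mathcal C$ be the class of $C^1$ maps $\tilde f:\Omega\to\mathcal Y$ with $\tilde f(\bar x)=f(\bar x)$ and $\nabla\tilde f(\bar x)=\nabla f(\bar x)$. Replacing $f$ by $\tilde f\in\mathcal C$ does not change $\mathcal G_{\bar x}$.

**Theorem 3.4.** *Let $\bar x$ be a solution of (1) and let $\eta>1$. Consider the following statements.*

(i) *$\mathcal G_{\bar x}^{-1}$ is conically Lipschitz-like at $(0,\bar x)$.*

(ii) *For every $\tilde f\in\mathcal C$, the method for $0\in\tilde f(x)+g(x)+\mathcal F(x)$ is locally convergent at all solutions in some neighborhood of $\bar x$.*

(iii) *Statement (ii) holds with Q-superlinear convergence.*

*If $\bar x$ is not semistable, in particular if it is a nonisolated solution, then (i), (ii) and (iii) are equivalent. In general, (ii) and (iii) are each equivalent to (i) together with hemistability of $\bar x$ for every $\tilde f\in\mathcal C$.*

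*Proof.* In view of Theorem 3.3 and Remark 2.1, it remains to prove that (ii) implies (i). Let $\bar x=0$ and suppose that (i) fails.

Put $\varepsilon_n:=2^{-n}$ for $n\ge1$. Definition 2.1(b) fails for $M=2/\varepsilon_n$, $c=\varepsilon_n/8$ and every $r>0$. So we can choose successively $z_n$, $y_n\in\mathcal G(z_n)$ and $y_n'$ such that the numbers $r_n:=\|z_n\|$ satisfy $0<r_{n+1}\le r_n/8$ and $\mathbb B(0,2r_1)\subseteq\Omega$, and
$$\|y_n\|,\|y_n'\|\le\frac{\varepsilon_nr_n}8,\qquad\operatorname{dist}(z_n,\mathcal G^{-1}(y_n'))>R_n:=\frac{2\|y_n-y_n'\|}{\varepsilon_n}.$$
Note that $0<R_n\le r_n/2$. Lemma 3.1, with $1+1/n$ in place of $\eta$, gives $C^1$ maps $p_n$ with
$$\|p_n\|\le\varepsilon_nr_n,\qquad\|\nabla p_n\|\le21(n+1)\varepsilon_n,$$
for which (a) or (b) occurs in the interior of $B_n:=\mathbb B(z_n,r_n/2)$.

We join these maps using cut-off functions built from linear functionals, so that no smoothness of the norm is needed. Let $\psi:\mathbb R\to[0,1]$ be $C^1$, with $\psi=0$ on $(-\infty,\frac14]$, $\psi=1$ on $[\frac12,\infty)$ and $|\psi'|\le5$. Choose $z_n^*\in\mathcal X^*$ of norm one with $z_n^*(z_n)=r_n$, and put
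$$\psi_n(z):=\psi\big(z_n^*(z)/r_n\big),\qquad\chi_n:=\psi_n\prod_{j<n}(1-\psi_j),\qquad p:=\sum_{n\ge1}\chi_np_n.$$
We have $\|\nabla\chi_n\|\le5\sum_{j\le n}r_j^{-1}\le6/r_n$, and hence
$$\|\nabla(\chi_np_n)\|\le\big(6+21(n+1)\big)2^{-n}.$$
The series for $p$ and its derivative converge uniformly, so $p$ is $C^1$. Each $\chi_n$ vanishes near $0$, so $p(0)=0$ and $\nabla p(0)=0$. Therefore $\ell_0-p\in\mathcal C$.

On $B_n$ we have $\psi_n=1$. We also have $\psi_j=0$ there for $j<n$, because $\|z\|\le3r_n/2<r_j/4$. Thus $\chi_n=1$ and all other $\chi_j$ vanish on $B_n$, so $p=p_n$ on $B_n$. The Newton points of $x$ depend only on $p(x)$ and $\nabla p(x)$. Hence, for each $n$, alternative (a) or (b) occurs in $B_n$ for the single problem $(1_p)$.

If (a) occurs for infinitely many $n$, then solutions at which the method is not locally convergent accumulate at $0$. Otherwise (b) occurs for all large $n$. As soon as $1+1/n\le\eta$, these cycles are also generated with the parameter $\eta$, so the method is not locally convergent at $0$. In either case (ii) fails. □

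**Remark 3.4.** Lemma 3.1 also shows why the semilocal results need the full Lipschitz-like property. Suppose that $\bar y\in\mathcal G_{\bar x}(\bar x)$ and that $\mathcal G_{\bar x}^{-1}$ is not pseudo-Lipschitz around $(\bar y,\bar x)$. For small $\varepsilon$, the hypotheses of the lemma then hold with $x,y,y'$ within $\varepsilon^2$ of $\bar x,\bar y,\bar y$. We obtain problems $(1_p)$ with residual $\|\bar y-p(\bar x)\|=O(\varepsilon^2)$ at $\bar x$ and with $\|\nabla p\|=O(\varepsilon)$. Each of them has a cycle or a solution which is not hemistable within $O(\varepsilon)$ of $\bar x$.

## 4. Concluding Remarks

For $\eta>1$ and a Lipschitz-like $\mathcal G_{\bar x}^{-1}$, we have replaced the semilocal theorems of Khaton et al. (2018) by a criterion with an explicit ball of starting points. The criterion and its error bound are exact for every concave modulus of continuity. The extremal problems use $\mathcal Y=\ell_\infty$ and a nonconvex graph, so better constants may exist for special classes such as convex inclusions or Hilbert spaces.

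At a nonisolated solution, the conical Lipschitz-like property is exactly what local convergence requires, when convergence is demanded at all nearby solutions and for all $C^1$ functions with the given value and derivative. In that setting, convergence with no prescribed rate already implies Q-superlinear convergence.
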